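\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,float,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}(\mathbf{0},\mathbf{I})}
\newcommand{\tD}{\widetilde{D}}
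\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of Robust Learnability of Multi-index Models\\
via Total Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning Multi-Index Models (MIMs) from Gaussian examples
with adversarially corrupted labels. Diakonikolas, Iakovidis, Kane, and Zarifis
proved that if a class of MIMs has bounded surface area and satisfies a condition on
its conditional moments of degree at most $m$, then it can be learned from $d^m$
samples, up to a factor independent of the dimension $d$. Their proof partitions a
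growing subspace into cubes and shows that each iteration brings this subspace
closer to the hidden one.

We give a short, self-contained proof of their theorem. We add a little Gaussian
noise to the examples, after which the label function has bounded total influence.
Every direction selected by the algorithm accounts for a fixed amount of this
influence, so the algorithm soon stops, whether or not the selected directions are
related to the target. The moment condition is used once, at the final subspace, and
no partition is needed. The argument also improves the bound: the sample size is
independent of the number of labels and, for fixed surface area and accuracy,
quasi-polynomial rather than exponential in the hidden dimension.
\end{abstract}

\section{Introduction}

This paper gives a simple proof of the main theorem of Diakonikolas, Iakovidis, Kane,
and Zarifis~\cite{DIKZ25}. We begin with the learning problem that it addresses.

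\paragraph{Motivation: Learning Multi-Index Models with Noise}
Let $\cY$ be a finite set of labels. A \emph{$K$-MIM} is a function $f:\R^d\to\cY$
whose value at $\x$ is determined by the projection $\x^W$ of $\x$ onto some subspace
$W$ of dimension at most $K$. Multiclass linear classifiers and intersections of
halfspaces are the standard examples. An agnostic learner for a class $\cF$ receives
i.i.d.\ samples from a distribution $D$ on $\R^d\times\cY$ whose $\x$-marginal is
$\cN$ and whose labels are arbitrary. The error
$\err_D(h)\coloneqq\pr_{(\x,y)\sim D}[h(\x)\ne y]$ of its output $h$ is measured
against $\opt\coloneqq\inf_{f\in\cF}\err_D(f)$.

The work \cite{DIKZ25} isolated a moment condition under which this task can be
solved approximately in time polynomial in $d$, and gave a Statistical Query lower
bound showing that a condition of this kind is needed. The idea of their algorithm is
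natural: keep a subspace $V$, and enlarge it whenever the low-degree moments
conditioned on $\x^V$ reveal a new direction. The analysis is much longer than this
description suggests, which raises the following question:
\begin{center}
\emph{Can iterative subspace approximation be analyzed without discretizing the
subspace,\\ and without tracking its distance to the hidden subspace?}
\end{center}
We show that it can.

\subsection{Our Results}

Informally, a class of $K$-MIMs is \emph{well-behaved} if each member $f$ has
Gaussian surface area at most $\Gamma$ and satisfies a dichotomy for every subspace
$V$ and every labeling that is $\zeta$-close to $f$. Either $f$ is $\tau$-close to a
function of $\x^V$, or, for an $\alpha$ fraction of the values of $\x^V$, some label
has conditional correlation more than $\sigma$ with a degree-$m$ polynomial in the
hidden directions that $V$ misses. Definition~\ref{def:good} gives the details.

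\begin{theorem}[Learning Well-Behaved MIMs; see Theorem~\ref{thm:main}]
\label{thm:intro}
Let $\cF$ be well-behaved with $\Gamma\ge1$ and $\zeta\ge\opt+\eps$. There is an
algorithm that uses
\[
N=(d+1)^m\exp\Big(O\Big(\frac{\Gamma^2}{\eps^2}
\log^2\frac{2mK\Gamma}{\eps\alpha\sigma}\Big)\Big)
\]
samples and $\poly(N,|\cY|)$ time, and with high probability finds $h$ with
$\err_D(h)\le\tau+\opt+\eps$.
\end{theorem}

The hypotheses and the error guarantee are those of
\cite[Theorems 1.5 and 3.3]{DIKZ25}. Since $(d+1)^m\le2^md^m$, our sample size is at
most $d^m2^{\poly(mK\Gamma|\cY|/(\eps\alpha\sigma))}$, so their guarantee follows in
full. Our learner is a simplified implementation of their iterative scheme; we do not
analyze their pseudocode.

\begin{remark}
The improved bound carries over to the applications. For example,
\cite[Proposition 4.2]{DIKZ25} shows that intersections of $K\ge2$ halfspaces are
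well-behaved with $m=2$, $\Gamma=O(\sqrt{\log K})$, and
$\alpha,\sigma\ge\poly(\eps/K)$. Their error $K\widetilde O(\opt)+\eps$ is therefore
attained with $d^2\,2^{O(\log^3(K/\eps)/\eps^2)}$ samples, in place of
$d^2\,2^{\poly(K/\eps)}$.
\end{remark}

\subsection{Overview of Techniques}

\paragraph{The Existing Proof and Its Obstacles}
Two issues account for most of the proof in \cite{DIKZ25}. The first is conditioning
on $\x^V$, which is implemented by cutting $V$ into small cubes. One must then
transfer the moment condition from points to cubes, run a regression in every cube,
filter the resulting directions, and show that piecewise constant classifiers are
good enough. The second is termination, which is proved with a potential measuring
the distance from $V$ to $W$. Adversarial labels can create large moments in
directions unrelated to $W$, so a further re-randomization argument is needed to show
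that every round finds some direction correlated with $W$.

\paragraph{Smoothing and Total Influence}
One step removes both issues. We replace each example $(\x,y)$ by
$(\x\cos\theta+\z\sin\theta,\,y)$, where $\z$ is a fresh Gaussian and
$\theta\approx\eps/\Gamma$. This raises the error of $f$ only slightly, so the moment
condition still applies. The vector $F(\x)$ of conditional label probabilities now
has exponentially decaying Hermite coefficients.

Because of this decay, conditioning on $\x^V$ requires only a short list of Hermite
coefficients: those of degree at most $m$ outside $V$ and of total degree bounded
independently of $d$. Each is estimated by a sample mean. The decay also gives
$\sum_j\Lt{\partial_{\bv_j}F}^2\le\theta^{-2}$ for any orthonormal vectors $\bv_j$.
We add a direction $\bv\perp V$ whenever the listed coefficients certify that
$\Lt{\partial_\bv F}>\lambda$, and this can happen at most $(\theta\lambda)^{-2}$
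times. A direction planted by the adversary is counted just like a useful one, so we
never need to tell them apart.

When the process stops, each of the at most $K$ missing hidden directions contributes
$O(\lambda^2)$ to the squared conditional moments. For $\lambda^2\ll\alpha\sigma^2/K$
this excludes the second case of the dichotomy, so $f$ is $\tau$-close to a function
of $\x^V$. The coefficients already estimated then provide the classifier.

\subsection{Prior Work}

The definition of well-behaved MIMs, the iterative scheme, and the idea of applying
the moment condition to re-randomized labels are due to \cite{DIKZ25}. The
real-valued analogue in \cite{DIKR25} streamlines the search for directions by
summing influence matrices over the cells, but retains the cubes and the progress
toward $W$. The recent works \cite{DKM26,DIKM26} robustly learn MIMs beyond Gaussian
marginals, under different assumptions on the class, using recursive partitions and
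boosting. When the label depends only on $\x^W$, \cite{DLB25} recover $W$ with sharp
dependence on $d$ by a sequential spectral method on Hermite tensors.

Our individual tools are known. Dimension reduction through the influence matrix of a
regression polynomial, with the dimension bounded by the trace, appears in
\cite{DKKTZ21}. Closest to our argument is \cite{DKKTZ24}, which applies this
reduction in one shot to the Ornstein--Uhlenbeck smoothing of the labels, using query
access to estimate gradients. Both are Gaussian versions of the principle that a
smoothed Boolean function has few influential coordinates~\cite{OD14}. Simulating the
smoothing by adding noise to the examples was used for robust learning in
\cite{ZWDD25}, and Lemma~\ref{lem:plugin} is the textbook analysis of plug-in
classifiers~\cite{DGL96}. What we add is the observation that the total influence of
one smoothed function controls the entire adaptive iteration, even though only a
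small part of that function is ever estimated.

\subsection{Notation and Preliminaries}

\paragraph{Basic Notation}
We write $\x^V$ for the orthogonal projection of $\x$ onto $V$, $\|\cdot\|$ for the
Euclidean norm, and $\partial_\bv$ for the derivative along $\bv$. For $y\in\cY$, let
$\e_y\in\R^\cY$ be its indicator vector. For a scalar- or vector-valued function $G$
on $\R^d$, let $\Lt{G}^2=\E_{\x\sim\cN}\|G(\x)\|^2$. The \emph{influence} of a unit
vector $\bv$ on $G$ is $\Lt{\partial_\bv G}^2$. All functions are Borel measurable.

\paragraph{Gaussian Space}
Let $h_0,h_1,\dots$ be the normalized univariate Hermite polynomials. Given an
orthonormal basis $\bb_1,\dots,\bb_d$ of $\R^d$ and $\beta\in\N^d$, put
$|\beta|=\sum_j\beta_j$, $H_\beta(\x)=\prod_jh_{\beta_j}(\bb_j\cdot\x)$, and
$\widehat G(\beta)=\E_{\x\sim\cN}[G(\x)H_\beta(\x)]$. The Gaussian surface area of a
set $A$ is $\Gamma(A)=\liminf_{r\downarrow0}\pr_{\x\sim\cN}[\x\in A_r\setminus A]/r$,
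where $A_r$ consists of the points at distance at most $r$ from $A$. For
$f:\R^d\to\cY$, set $\Gamma(f)=\sum_{i\in\cY}\Gamma(f^{-1}(i))$. Beyond elementary
probability, we use only the following two classical facts.

\begin{fact}[Hermite Polynomials; see {\cite[Chapter 11]{OD14}}]\label{fact:hermite}
In every orthonormal basis:
\begin{enumerate}[label=(\roman*),nosep]
\item The $H_\beta$ form an orthonormal basis of $L^2(\cN)$.
\item $\E_{\z\sim\cN}[H_\beta(\x\cos\theta+\z\sin\theta)]
=(\cos\theta)^{|\beta|}H_\beta(\x)$.
\item Every polynomial map $G$ satisfies
$\Lt{\partial_{\bb_j}G}^2=\sum_\beta\beta_j\|\widehat G(\beta)\|^2$, because
$h_s'=\sqrt{s}\,h_{s-1}$.
\end{enumerate}
\end{fact}

\begin{fact}[Ledoux--Pisier \cite{Pis86,Led94}]\label{fact:lp}
If $f:\R^d\to\cY$, $\theta>0$, and $\x,\z\sim\cN$ are independent, then
$\pr[f(\x)\ne f(\x\cos\theta+\z\sin\theta)]\le\theta\,\Gamma(f)/\sqrt{2\pi}$.
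\end{fact}

\subsection{Organization}

Section~\ref{sec:main} contains the formal theorem, the algorithm, and the entire
analysis. Appendix~\ref{app:prelims} recalls the standard proof of
Fact~\ref{fact:lp}, for the definition of surface area used here.

\section{Learning Well-Behaved MIMs with Agnostic Noise}\label{sec:main}

We first state the regularity condition of \cite[Definition 3.2]{DIKZ25} and the
formal version of Theorem~\ref{thm:intro}. The noisy label in the condition is an
arbitrary random variable, which we describe by its joint law $D'$ with $\x$.

\begin{definition}[Well-Behaved MIMs]\label{def:good}
Let $m,K$ be positive integers, $\zeta,\alpha,\tau,\sigma\in(0,1)$, and $\Gamma>0$. A
class $\cF$ of functions $\R^d\to\cY$ is
$(m,\zeta,\alpha,K,\tau,\sigma,\Gamma)$-well-behaved if each $f\in\cF$ has the
following properties.
\begin{enumerate}[nosep]
\item For some subspace $W$ with $\dim W\le K$, we have $f(\x)=f(\x^W)$ for all $\x$.
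\item $\Gamma(f)\le\Gamma$.
\item Let $D'$ be any distribution on $\R^d\times\cY$ with $\x$-marginal $\cN$ and
$\err_{D'}(f)\le\zeta$. Let $V$ be any subspace, and put $U=(V+W)\cap V^\perp$. Then
at least one of the following holds:
\begin{enumerate}[nosep]
\item Some $g:V\to\cY$ has $\pr_{\x\sim\cN}[g(\x^V)\ne f(\x)]\le\tau$.
\item For a set of points $\x_0$ of Gaussian measure at least $\alpha$, there are a
label $i$ and a mean-zero polynomial $p:U\to\R$ of degree at most $m$, both allowed
to depend on $\x_0$, with
$\E_{D'}[p(\x^U)\Ind(y=i)\mid\x^V=\x_0^V]>\sigma\Lt{p}$.
\end{enumerate}
\end{enumerate}
\end{definition}

Since $\Gamma$ is only an upper bound, we take $\Gamma\ge1$ from now on.

\begin{theorem}[Agnostic Learning of Well-Behaved MIMs]\label{thm:main}
Let $\cF$ be $(m,\zeta,\alpha,K,\tau,\sigma,\Gamma)$-well-behaved, let $D$ be a
distribution on $\R^d\times\cY$ with $\x$-marginal $\cN$, and let
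$\eps,\delta\in(0,1)$. Suppose that $\zeta\ge\opt+\eps$, and put
$\Lambda=\ln(2mK\Gamma/(\eps\alpha\sigma))$. Algorithm~\ref{alg:learn} uses at most
\[
N=(d+1)^m\,e^{O(\Gamma^2\Lambda^2/\eps^2)}\,\ln(2/\delta)
\]
samples from $D$ and $\poly(N,|\cY|)$ time. With probability at least $1-\delta$, its
output $h:\R^d\to\cY$ satisfies $\err_D(h)\le\tau+\opt+\eps$.
\end{theorem}

The algorithm uses a smoothing angle $\theta$, a threshold $\lambda$, an accuracy
$\eta$, a degree $L$, and a number of rounds $T$:
\[
\theta=\frac{\eps}{4\Gamma},\quad
\lambda=\sigma\sqrt{\frac{\alpha}{20K}},\quad
\eta=\min\Big\{\frac{\lambda}{\sqrt m},\frac{\eps}{16}\Big\},\quad
L=\Big\lceil\frac{2\ln(1/\eta)}{\theta^2}\Big\rceil,\quad
T=\Big\lceil\frac1{\theta^2\lambda^2}\Big\rceil.
\]
Let $\tD$ be the law of $(\x\cos\theta+\z\sin\theta,\,y)$, where $(\x,y)\sim D$ and
$\z\sim\cN$ are independent. Its $\x$-marginal is again $\cN$, and one sample from
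$D$ yields one sample from $\tD$. Define
\[
F(\x)=\E_{\tD}[\e_y\mid\x],
\]
and let $Q$ be the $L^2$-projection of $F$ onto the polynomial maps of degree at most
$L$.

\begin{definition}[Visible Part]\label{def:visible}
For a subspace $V$, let $P_V$ be the $L^2$-projection of $F$ onto the polynomial maps
that have total degree at most $L$ and degree at most $m$ in $\x^{V^\perp}$.
\end{definition}

Call an orthonormal basis of $\R^d$ \emph{adapted} to $V$ if its first $k=\dim V$
vectors span $V$. Definition~\ref{def:visible} does not refer to a basis, and in
\emph{every} adapted basis we have
\[
Q=\sum_{|\beta|\le L}\widehat F(\beta)H_\beta,\qquad
P_V=\sum_{\beta\in I_k}\widehat F(\beta)H_\beta,\qquad\text{where }
I_k=\Big\{\beta:|\beta|\le L,\ \sum_{j>k}\beta_j\le m\Big\}.
\]
Note that $|I_k|\le(k+1)^L(d+1)^m$. Finally, let $\Pi_VG=\E[G(\x)\mid\x^V]$. In an
adapted basis, $\Pi_V$ deletes the Hermite terms that have $\beta_j\ne0$ for some
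$j>k$.

\begin{algorithm}[H]
\centering
\fbox{\parbox{5.9in}{
\textbf{Input:} $\eps,\delta,m,K,\alpha,\sigma,\Gamma$, and samples from $D$.\\
\textbf{Output:} A classifier $h:\R^d\to\cY$.
\begin{enumerate}
\item Repeat independently $R=\lceil10\eps^{-1}\ln(2/\delta)\rceil$ times:
\begin{enumerate}[nosep]
\item Run Algorithm~\ref{alg:sub} to obtain $(V,P)$.
\item Let $\widetilde h(\x)=\argmax_{i\in\cY}(\Pi_VP)_i(\x)$, with ties broken in a
fixed order.
\item Draw one $\z\sim\cN$ and store the candidate
$\x\mapsto\widetilde h(\x\cos\theta+\z\sin\theta)$.
\end{enumerate}
\item Output the candidate with the fewest mistakes on
$n'=\lceil32\eps^{-2}\ln(4R/\delta)\rceil$ fresh samples from $D$.
\end{enumerate}}}
\caption{Agnostic learner for well-behaved MIMs}\label{alg:learn}
\end{algorithm}

\begin{algorithm}[H]
\centering
\fbox{\parbox{5.9in}{
\textbf{Input:} The parameters above, and samples from $\tD$.\\
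\textbf{Output:} A subspace $V$ and an estimate $P$ of $P_V$.
\begin{enumerate}
\item Set $V\gets\{\mathbf 0\}$ and $n\gets\lceil2T^{L+1}(d+1)^m/\eta^2\rceil$.
\item For $k=0,\dots,T-1$:
\begin{enumerate}[nosep]
\item Fix a basis adapted to $V$, draw $n$ fresh samples $(\x_s,y_s)$ from $\tD$, and
set
\[
P\gets\sum_{\beta\in I_k}\Big(\frac1n\sum_{s=1}^n\e_{y_s}H_\beta(\x_s)\Big)H_\beta.
\]
\item If some unit vector $\bv\perp V$ has $\Lt{\partial_\bv P}>2\lambda$, set
$V\gets V+\mathrm{span}(\bv)$. Otherwise, return $(V,P)$.
\end{enumerate}
\item Return $(V,0)$.
\end{enumerate}}}
\caption{Collecting influential directions}\label{alg:sub}
\end{algorithm}

The analysis rests on three lemmas. The first describes the effect of smoothing on
arbitrary labels.

\begin{lemma}[Smoothing Bounds the Total Influence]\label{lem:smooth}
We have $\Lt{F-Q}\le\eta$. Moreover, every orthonormal basis satisfies
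$\sum_{j=1}^d\Lt{\partial_{\bb_j}Q}^2\le\theta^{-2}$.
\end{lemma}
\begin{proof}
Let $F_0(\x)=\E_D[\e_y\mid\x]$, so that
$\sum_\beta\|\widehat{F_0}(\beta)\|^2=\Lt{F_0}^2\le1$. By Fact~\ref{fact:hermite}(ii),
\[
\widehat F(\beta)=\E_{(\x,y)\sim D,\,\z}[\e_yH_\beta(\x\cos\theta+\z\sin\theta)]
=(\cos\theta)^{|\beta|}\widehat{F_0}(\beta).
\]
As $0\le\cos\theta\le e^{-\theta^2/2}$, it follows that
$\sum_\beta e^{\theta^2|\beta|}\|\widehat F(\beta)\|^2\le1$. Hence
$\Lt{F-Q}^2\le e^{-\theta^2L}\le\eta^2$. Also, by Fact~\ref{fact:hermite}(iii) and
$\theta^2|\beta|\le e^{\theta^2|\beta|}$, we get
$\sum_j\Lt{\partial_{\bb_j}Q}^2=\sum_{|\beta|\le L}|\beta|\,\|\widehat F(\beta)\|^2
\le\theta^{-2}$.
\end{proof}

The second lemma is the only place where the hidden subspace and the moment condition
appear.

\begin{lemma}[Small Influences Imply a Good Subspace]\label{lem:stop}
Let $f\in\cF$ have $\err_{\tD}(f)\le\zeta$. Suppose that
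$\Lt{\partial_\bv P_V}\le4\lambda$ for every unit vector $\bv\perp V$. Then some
$g:V\to\cY$ has $\pr_{\x\sim\cN}[g(\x^V)\ne f(\x)]\le\tau$.
\end{lemma}
\begin{proof}
It suffices to rule out case 3(b) of Definition~\ref{def:good} for $D'=\tD$. Let
$k=\dim V$ and $u=\dim U=\dim(V+W)-k\le K$. Choose an adapted basis in which
$\bb_{k+1},\dots,\bb_{k+u}$ span $U$. Below, $\nu$ ranges over all multi-indices
supported on $\{1,\dots,k\}$, and $\gamma$ ranges over those supported on
$\{k+1,\dots,k+u\}$ with $1\le|\gamma|\le m$. Consider the conditional moments
\[
A_\gamma=\E_{\tD}[\e_yH_\gamma(\x)\mid\x^V].
\]
A mean-zero polynomial of degree at most $m$ on $U$ has the form
$p=\sum_\gamma\widehat p(\gamma)H_\gamma$. By Cauchy--Schwarz, for all such $p$ and
all labels $i$,
\[
\E_{\tD}[p(\x^U)\Ind(y=i)\mid\x^V]=\sum_\gamma\widehat p(\gamma)(A_\gamma)_i
\le\Lt{p}\Big(\sum_\gamma\|A_\gamma\|^2\Big)^{1/2}.
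\]
Case 3(b) would therefore give $\sum_\gamma\|A_\gamma\|^2>\sigma^2$ with probability
at least $\alpha$, and so $\sum_\gamma\Lt{A_\gamma}^2\ge\alpha\sigma^2$.

On the other hand, $A_\gamma$ is a square-integrable function of $\x^V$ with Hermite
coefficients
$\widehat{A_\gamma}(\nu)=\E_{\tD}[\e_yH_\gamma(\x)H_\nu(\x)]=\widehat F(\nu+\gamma)$.
The indices $\beta=\nu+\gamma$ are distinct. Each one either has $|\beta|>L$, or lies
in $I_k$ and has $\beta_j\ge1$ for some $k<j\le k+u$. By Parseval's identity,
Fact~\ref{fact:hermite}(iii), and Lemma~\ref{lem:smooth},
\[
\sum_\gamma\Lt{A_\gamma}^2=\sum_{\nu,\gamma}\|\widehat F(\nu+\gamma)\|^2
\le\Lt{F-Q}^2+\sum_{j=k+1}^{k+u}\Lt{\partial_{\bb_j}P_V}^2
\le\eta^2+16K\lambda^2.
\]
Since $\eta\le\lambda$, this is less than $20K\lambda^2=\alpha\sigma^2$, so case 3(b)
fails.
\end{proof}

The third lemma shows that an estimate of $P_V$ lets us compete with every classifier
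on $V$.

\begin{lemma}[The Plug-in Classifier Suffices]\label{lem:plugin}
Suppose that $\Lt{P-P_V}\le\eta$, and let $\widetilde h=\argmax_i(\Pi_VP)_i$. Then
$\err_{\tD}(\widetilde h)\le\err_{\tD}(g)+4\eta$ for every classifier $g$ that
depends only on $\x^V$.
\end{lemma}
\begin{proof}
Let $\Delta=\Pi_VF-\Pi_VP$. Since $\Pi_VQ=\Pi_VP_V$, we have
$\Delta=\Pi_V(F-Q)+\Pi_V(P_V-P)$, so $\Lt{\Delta}\le2\eta$. Both $g$ and
$\widetilde h$ depend only on $\x^V$, and $(\Pi_VP)_g\le(\Pi_VP)_{\widetilde h}$
pointwise. Therefore
\[
\err_{\tD}(\widetilde h)-\err_{\tD}(g)
=\E\big[(\Pi_VF)_g-(\Pi_VF)_{\widetilde h}\big]
\le\E\big[\Delta_g-\Delta_{\widetilde h}\big]\le2\E\|\Delta\|\le4\eta.\qedhere
\]
\end{proof}

\subsection{Finding the Influential Directions}

We now analyze Algorithm~\ref{alg:sub}. This step makes no assumption on the labels.

\begin{proposition}\label{prop:sub}
With probability at least $1/2$, Algorithm~\ref{alg:sub} returns $(V,P)$ such that
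$\Lt{P-P_V}\le\eta$ and $\Lt{\partial_\bv P_V}\le3\lambda$ for every unit vector
$\bv\perp V$.
\end{proposition}
\begin{proof}
Consider round $k$, in which $\dim V=k<T$, and condition on the earlier rounds. Under
$\tD$, the vector $\e_yH_\beta(\x)$ has mean $\widehat F(\beta)$ and expected squared
norm $1$. Thus
\[
\E\Lt{P-P_V}^2\le\frac{|I_k|}{n}\le\frac{T^L(d+1)^m}{n}\le\frac{\eta^2}{2T}.
\]
By Markov's inequality and a union bound, with probability at least $1/2$ we have
$\Lt{P-P_V}\le\eta$ in every round that is executed. Assume that this event occurs.

In any round, let $\bv\perp V$ be a unit vector, and apply
Fact~\ref{fact:hermite}(iii) in an adapted basis with $\bb_{k+1}=\bv$. The expansion
of $P-P_V$ is supported on $I_k$, where $\beta_{k+1}\le m$, and the expansion of
$P_V$ is a sub-sum of that of $Q$. Hence
\begin{equation}\label{eq:compare}
\Lt{\partial_\bv(P-P_V)}\le\sqrt m\,\eta\le\lambda
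\qquad\text{and}\qquad
\Lt{\partial_\bv P_V}\le\Lt{\partial_\bv Q}.
\end{equation}
It follows that every vector added to $V$ has $\Lt{\partial_\bv Q}>\lambda$. These
vectors are orthonormal, and $Q$ does not change between rounds. If $T$ vectors were
added, their influences on $Q$ would sum to more than $T\lambda^2\ge\theta^{-2}$,
contradicting Lemma~\ref{lem:smooth}. So the algorithm returns from inside the loop.
At that point $\Lt{\partial_\bv P}\le2\lambda$ for all unit $\bv\perp V$, and
\eqref{eq:compare} gives $\Lt{\partial_\bv P_V}\le3\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $f\in\cF$ with $\err_D(f)\le\opt+\eps/8$. By Fact~\ref{fact:lp},
\[
\err_{\tD}(f)\le\err_D(f)+\theta\Gamma/\sqrt{2\pi}\le\opt+\eps/4\le\zeta.
\]
Consider one repetition in Algorithm~\ref{alg:learn}, and suppose that $(V,P)$
satisfies the conclusion of Proposition~\ref{prop:sub}. Lemma~\ref{lem:stop} provides
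a function of $\x^V$ whose error under $\tD$ is at most $\tau+\opt+\eps/4$. Since
$4\eta\le\eps/4$, Lemma~\ref{lem:plugin} gives
\[
\mu\coloneqq\err_{\tD}(\widetilde h)\le\tau+\opt+\eps/2.
\]
By the definition of $\tD$, the error under $D$ of the stored candidate has
expectation exactly $\mu$ over the choice of $\z$. By Markov's inequality and
$\mu\le1$, this error exceeds $\mu+\eps/4$ with probability at most
$\mu/(\mu+\eps/4)\le1-\eps/5$.

Each repetition thus yields a candidate of error at most $\tau+\opt+3\eps/4$ with
probability at least $\eps/10$. All $R$ repetitions fail with probability at most
$e^{-R\eps/10}\le\delta/2$. By Hoeffding's inequality, the last step estimates the
errors of all candidates to within $\eps/8$, except with probability
$2Re^{-n'\eps^2/32}\le\delta/2$. Hence $\err_D(h)\le\tau+\opt+\eps$ with probability
at least $1-\delta$.

\medskip\noindent\textbf{Sample and Computational Complexity:}
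The algorithm draws at most $RTn+n'$ samples. This is within the claimed bound,
because $\ln T$ and $\ln(1/\eta)$ are $O(\Lambda)$ and $L=O(\Gamma^2\Lambda/\eps^2)$.
On $V^\perp$, the map $\bv\mapsto\Lt{\partial_\bv P}^2$ is the quadratic form of the
matrix $(\E[\partial_{\bb_j}P\cdot\partial_{\bb_l}P])_{j,l>k}$, whose entries are
computed from the coefficients of $P$ using $h_s'=\sqrt s\,h_{s-1}$. Step 2(b) of
Algorithm~\ref{alg:sub} is therefore a top eigenvector computation.\footnote{An
approximate eigenvector is enough. If we test only one vector that maximizes
$\Lt{\partial_\bv P}$ to within a factor $2/3$, then Proposition~\ref{prop:sub} holds
with $4\lambda$ in place of $3\lambda$, which Lemma~\ref{lem:stop} allows.} The
remaining steps complete orthonormal bases and evaluate polynomials with at most $n$
terms, so the total time is $\poly(N,|\cY|)$.
\end{proof}

\appendix
\section*{Appendix}
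\section{Additional Preliminaries}\label{app:prelims}

The following is the rotation argument of Maurey and Pisier~\cite{Pis86}.

\begin{proof}[Proof of Fact~\ref{fact:lp}]
We may assume that $\Gamma(f)<\infty$. Let $A$ be a nonempty level set of $f$, and let
$\varphi(\x)=\max\{0,1-\mathrm{dist}(\x,A)/r\}$. This function is $(1/r)$-Lipschitz,
hence differentiable almost everywhere. Outside $A_r\setminus A$ it equals $\Ind_A$
and takes an extreme value, so its gradient vanishes there whenever it exists. Thus
$\E\|\nabla\varphi(\x)\|\le\pr[\x\in A_r\setminus A]/r$.

Put $\x_t=\x\cos t+\z\sin t$. For each $t$, the point $\x_t$ and the velocity
$\dot\x_t=-\x\sin t+\z\cos t$ are independent standard Gaussians. By Fubini's theorem,
\[
\E|\varphi(\x_\theta)-\varphi(\x)|
\le\int_0^\theta\E|\nabla\varphi(\x_t)\cdot\dot\x_t|\,dt
=\theta\sqrt{2/\pi}\,\E\|\nabla\varphi(\x)\|.
\]
Let $r\to0$ along a sequence attaining the $\liminf$ in $\Gamma(A)$. Along this
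sequence $\pr[\x\in A_r\setminus A]\to0$, so $\varphi\to\Ind_A$ in $L^1$, and we obtain
$\E|\Ind_A(\x_\theta)-\Ind_A(\x)|\le\theta\sqrt{2/\pi}\,\Gamma(A)$. The sum of the
left-hand sides over all level sets is $2\pr[f(\x_\theta)\ne f(\x)]$, which proves
the fact.
\end{proof}

\end{document}
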